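# On the Exact Rate of Gaussian Approximation for Spline Estimators of a Probability Density

Claude

*Autonomous unpublished manuscript*

## Abstract

A spline estimator of a density is a function of integer cell counts. We show that the arithmetic of its weights decides how accurately its centred maximal deviation is approximated by the maximum of a Gaussian process with the same covariance. The density is assumed positive on $[0,1]$ with a Lipschitz derivative, and the mesh satisfies $n^{-1+\gamma}\le h\le n^{-\gamma}$ for some $\gamma>0$. For interpolating splines of any odd degree at least three, on an interior interval, the Kolmogorov distance is asymptotic to an explicit constant times $\log^3(1/h)/(nh)$. For the cubic spline with end conditions this holds on all of $[0,1]$ if $h\le n^{-1/3-\gamma}$. For Schoenberg's splines of the same degrees, on an interior interval and with $h\le n^{-1/5-\gamma}$, the leading term is instead a series over lattice points, as in the circle problem. It is $O((\log n)^{1/4}(nh)^{-3/4})$, and this order is attained for the uniform density when $nh$ is an integer.

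**Keywords:** Spline Estimator, Maximal Deviation, Gaussian Process, Edgeworth Expansion, Lattice Points

## 1. Introduction

Confidence strips for a probability density function (pdf) go back to Smirnov [1], who used the histogram. Bickel and Rosenblatt [2] treated kernel estimators. Spline estimators were studied by Lii and Rosenblatt [3]. Their maximal deviation was studied by Muminov and Khashimov [4] and, for spline projections, by Giné and Nickl [5].

The Gumbel limit in such theorems is approached only at a logarithmic rate (Hall [6]), so it is better to compare the statistic with the maximum of a Gaussian process. Rates for kernel and projection estimators are given in [7,8]. Muminov and Soatov [9] pointed out that no rate was known for the derivative of the cubic spline interpolating the empirical distribution function. They built a Gaussian approximation for it from the coupling of [10]. Together with anti-concentration [11], that coupling bounds the Kolmogorov distance by $O(\log^{3/2}n/\sqrt{nh})$, and we know of no better published bound for spline estimators. For the histogram the exponent $1/2$ cannot be improved, because under the uniform pdf its deviations move in steps of $(nh)^{-1/2}$.

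Splines are computed from the same counts as the histogram. Nevertheless we show, for smooth positive densities and polynomial ranges of $h$, that the true exponent is $1$ for interpolating splines. For Schoenberg's splines, which lie in the same spline space, the worst-case exponent is $3/4$. The difference is that in the second case the weight vector of the estimator passes through rational directions. In both cases we find the leading term of the error.

Edgeworth expansions for confidence bands based on kernel estimators were considered by Hall [12]. For maxima of finitely many sums, Koike [13] obtained an expansion under the assumption of a Stein kernel. Jirak and Peer [14] obtained expansions of Poisson type under Cramér's condition, with correlations bounded away from one; they also note that odd terms cancel for two-sided maxima. The assumptions of [13,14] exclude a continuum of linear forms in lattice variables. For a single linear form, it is known that incommensurable weights can remove lattice terms [15,16]. The link between normal approximation and lattice point problems is due to Esseen [17], and our series is an analogue of the Voronoi–Hardy series [18].

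Section 2 defines the estimators and states the theorems and lemmas. Section 3 contains the proofs.

## 2. Results

Let $X_1,\dots,X_n$ be independent with pdf $f$ on $[0,1]$, and let $F_n$ be their empirical distribution function. Put $h=1/N$. For $0\le j<N$ let $\nu_j$ be the number of observations in $(jh,(j+1)h]$, and let $p_j$ be the probability of this cell. We consider estimators
$$f_n(x)=\frac1{nh}\sum_jE_j(Nx)\nu_j,\qquad \sigma_N^2(x)=\sum_jE_j^2(Nx),\qquad x\in D.$$

For $d\ge1$ let $B_d$ be the B-spline of degree $2d$ with integer knots, support $[-d,d+1]$ and integral one. Let $W_d$ be the exponentially decaying spline of degree $2d$ with integer knots and $\int_j^{j+1}W_d=\mathbf 1\{j=0\}$; see [19]. We treat two situations.

**(i)** $E_j(t)=W(t-j)$ for a fixed kernel $W$, and $D\subset(0,1)$ is a fixed closed interval. If $W=W_d$, then $f_n$ is the derivative of the spline of degree $2d+1$ that interpolates $F_n$ at all points $jh$. If $W=B_d$, it is the derivative of Schoenberg's variation diminishing approximation to $F_n$.

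**(ii)** $f_n=S_n'$ is the estimator of [9], and $D=[0,1]$. Thus $S_n$ is the cubic spline interpolating $F_n$ at $0,h,\dots,1$, with $S_n'(0)=\nu_0/(nh)$ and $S_n'(1)=\nu_{N-1}/(nh)$. Here we put $W=W_1$.

Write $\mathbf W(t)=(W(t-j))_{j\in\mathbb Z}$, and let $|\cdot|$ be the Euclidean norm. We always assume:

1) $f\ge C_0>0$ and $f'$ is Lipschitz on $[0,1]$;

2) $n^\gamma\le N\le n^{1-\gamma}$ for a fixed $\gamma>0$;

3) $W'$ is Lipschitz and $|W|+|W'|+|W''|\le Ce^{-c|t|}$; moreover, $\mathbf W(t)$ is linearly independent of $\mathbf W'(t)$ and of each $\mathbf W(t')$ with $t'\ne t$.

Condition 1) is somewhat stronger than the one in [9]. The positive constants $C,c$ may depend on $f,W,D,\gamma$. We distinguish two arithmetic types of kernel.

**(I)** If $t,t'\in[0,1]$ and $|t-t'|\le c$, then every $v$ in the span of $\mathbf W(t)$ and $\mathbf W(t')$ satisfies $\sup_j\operatorname{dist}(v_j,\mathbb Z)\ge c\min(1,\|v\|_\infty)$.

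**(P)** $W$ has compact support. Its pieces $W(j+t)$, $0\le t\le1$, are polynomials with rational coefficients, and their span is the space of all polynomials of degree at most $k$, for some $k\ge2$.

Set
$$\xi_n^*=\sqrt{nh}\,\max_{x\in D}\frac{|f_n(x)-\mathbb Ef_n(x)|}{\sigma_N(x)\sqrt{f(x)}}.$$
Let $\zeta_n$ be the same maximum for the centred Gaussian process with the same covariance, and let
$$\Delta_n(u)=P(\xi_n^*\le u)-P(\zeta_n\le u).$$

Let $\phi$ be the standard normal density and $H_k$ the monic Hermite polynomials. Put $a=\mathbf W/|\mathbf W|$, $b=a'/|a'|$ and
$$\ell=\int_0^1|a'(t)|\,dt,\qquad \Lambda=\frac{N|D|\ell}{\pi}e^{-u^2/2},\qquad J_f=\frac1{|D|}\int_D\frac{dx}{f(x)}.$$
Let $\mathcal H$ be the linear map sending $u^kv^l$ to $H_k(u)H_l(v)$, and define
$$R(u)=\frac1\ell\int_0^1\!\!\int_0^\infty \mathcal H\Big[\frac1{24}\sum_j(a_ju+b_jv)^4+\frac1{72}\Big(\sum_j(a_ju+b_jv)^3\Big)^2\Big]ve^{-v^2/2}\,dv\,|a'(t)|\,dt .$$
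This is a polynomial of degree at most six. The coefficient of $u^6$ is $\kappa/72$, where $\kappa=\ell^{-1}\int_0^1(\sum_ja_j^3)^2|a'|\,dt$.

**Theorem 1.** Assume 1)–3) and (I). In situation (i), uniformly in $u\ge0$,
$$\Delta_n(u)=-\frac{J_f}{nh}\,\Lambda e^{-\Lambda}R(u)+O\Big(\frac{n^{-c}}{nh}\Big).\tag{1}$$
In situation (ii) the same holds with the additional error $O(\sqrt{h/n}\,\log^Cn)$. Consequently
$$\sup_u|\Delta_n(u)|=\Big(\frac{\kappa J_f}{9e}+o(1)\Big)\frac{\log^3N}{nh}\tag{2}$$
in situation (i), and also in situation (ii) if $N\ge n^{1/3+\gamma}$.

Let $\mathcal M$ be the set of nonzero integer vectors $m$ that are proportional to $\mathbf W(Nx_m)$ for some $x_m\in D$. Put $s_m=2\pi|m|\sqrt{nhf(x_m)}$.

**Theorem 2.** In situation (i) assume 1)–3), (P) and $N\ge n^{1/5+\gamma}$. Uniformly in $u\ge0$,
$$\Delta_n(u)=2\sqrt u\,\phi(u)e^{-\Lambda}\sum_{m\in\mathcal M}\frac{\cos(2\pi n\langle m,p\rangle)\cos(s_mu-3\pi/4)}{s_m^{3/2}}+O\big((nh\log n)^{-3/4}\big).\tag{3}$$
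The series converges absolutely, and $\sup_u|\Delta_n(u)|=O((\log n)^{1/4}(nh)^{-3/4})$. If $f\equiv1$ and $N$ divides $n$, then
$$\sup_u|\Delta_n(u)|\sim\frac{\sup|V|}{2\pi e\ell}\,\frac{(2\log N)^{1/4}}{(nh)^{3/4}},\qquad V(x)=\sum_m\frac{\cos(2\pi|m|x-3\pi/4)}{|m|^{3/2}}.\tag{4}$$
The last sum is over the nonzero integer vectors proportional to some $\mathbf W(t)$ with $0\le t<1$, and $0<\sup|V|<\infty$.

The statistic $\xi_n$ of [9] is $\xi_n^*$ in situation (ii), with $f$ in place of $\mathbb Ef_n$. It is compared there with the process $\eta_n(x)=\sum_jE_j(Nx)G_j/\sigma_N(x)$, where the $G_j$ are independent standard normal variables. The law of $\eta_n$ does not involve $f$.

**Corollary.** In situation (ii) assume 1), 2) and $N\ge n^{1/3+\gamma}$. Uniformly in $u\ge 0$,
$$P(\xi_n\le u)-P(\max|\eta_n|\le u)=-\frac{J_f}{nh}\Lambda e^{-\Lambda}R(u)+O\Big(\frac{n^{-c}}{nh}+h\log^Cn\Big).$$
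So (2) is the exact rate for this pair when $N\ge n^{1/2+\gamma}$. For $N=\lceil\sqrt n\rceil$, the confidence strip and the test based on $\xi_n$ and a quantile of $\max|\eta_n|$ have level error $O(n^{-1/2}\log^Cn)$.

**Lemma 1.** For every $d\ge1$, the kernel $W_d$ satisfies 3) and (I) and has $\kappa>0$, while $B_d$ satisfies 3) and (P). In situation (ii), $E_j(t)-W_1(t-j)$ and its first two derivatives are $O(\varrho^{t+j}+\varrho^{2N-t-j})$, where $\varrho=2-\sqrt3$.

The remaining lemmas assume only 1)–3). Put $L=\lceil\log^2n\rceil$ and $\delta=(nh)^{-1/2}$. We write $A\preceq B$ if $|A|\le L^CB$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. For $y\in\mathbb R^N$ and $I\subset\mathcal T=ND$ set
$$w_j(t)=\frac{E_j(t)}{\sigma_N(th)}\sqrt{\frac{p_j}{hf(th)}},\qquad Z_y(t)=\langle w(t),y\rangle,\qquad \Sigma(y)=\sum_j\sqrt{p_j}\,y_j,$$
$$M_I(y)=\max_I|Z_y|,\qquad K_I=\{y:M_I(y)\le u\}.$$
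We omit the index when $I=\mathcal T$. The $\ell^1$ norms of $w,w',w''$ are at most a constant $C_1$, and $|w|=1+O(h)$. For $L\le t\le N-L$ these three vectors differ from $a,a',a''$ by $O(h)$ in $\ell^1$.

As justified in Section 3, we may assume that
$$w_j(t)=0\ \text{ for }|t-j|\ge L,\qquad u_0\le u\le u_1,\tag{5}$$
where $Ne^{-u_0^2/2}=L^2$ and $u_1^2=10\log n$.

Identify $y$ with the counts through $\nu_j=np_j+y_j\sqrt{np_j}$. We use three product laws for $y$:

- $\mathsf P$, under which the $\nu_j$ are Poisson with means $np_j$;
- $\mathsf G$, the standard Gaussian law;
- $\mathsf Q$, with the Edgeworth densities $g_j=\phi\,(1+q_j)$ of the Poisson laws, where $q_j=\sum_{k=1}^{k_0}(np_j)^{-k/2}P_k$.

Here $P_1=H_3/6$ and $P_2=H_4/24+H_6/72$, and every $P_k$ is a combination of the $H_l$ with $l\ge3$. By Stirling's series (cf. [20, Ch. VII]), for a large fixed $k_0$ we may replace the Poisson masses by $g_j(y)/\sqrt{np_j}$, at a cost $O(n^{-4})$ in total variation. We do so.

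The set $\{\|y\|_\infty>L\}$ has negligible total mass under all these laws and will be ignored. Since $g_j>0$ on $[-2L,2L]$, we treat $\mathsf Q$ as a probability. For each of the three laws $\mu$ put
$$\Phi_\mu(\tau)=\int_Ke^{\mathrm i\tau\Sigma}\,d\mu .$$
Unless stated otherwise, $|\tau|\le L$.

A cell $[j,j+1]\subset\mathcal T$ and its points are called *inner* if the cell is at distance at least $40L$ from the ends of $\mathcal T$. A *crossing* is an inner point where $|Z_y|$ passes the level $u$ upwards, and $\chi_I$ is the number of crossings in $I$. We call $y$ *clean at* $t$ if
$$\big|y_j-Z_y(t)w_j(t)/|w(t)|^2\big|\le c_0u\quad\text{for all } j \text{ with }|j-t|\le30L.$$

**Lemma 2.** For suitable constants $c_0,r_0\in(0,1)$ the following hold for intervals $I$ with $|I|\le CL$.

a) $\mathsf G(M_I>u-C/L)\preceq h$, and $\mathsf G(|M_I-u|\le s)\preceq sh$ for $s\le1/L$.

b) Let $y$ be clean at an inner point $t$, let $|Z_y(t)-u|\le1$, and let $\|y'-y\|_\infty\le1$. Then $Z_{y'}''\le-cu$ on $[t-r_0,t+r_0]$, and $|Z_{y'}(t')|\le(1-c)u$ for $r_0\le|t'-t|\le29L$.

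c) Under $\mathsf G$ we have $\mathbb E\chi_I\preceq h$, and the expected number of crossings in $I$ at which $y$ is not clean is $O(hn^{-c})$. Moreover, $\Phi_{\mathsf G}(\tau)=e^{-\Lambda-\tau^2/2}+O(n^{-c})$.

**Lemma 3.** $P(\xi_n^*\le u)=(2\pi)^{-1/2}\int_{-L}^L\Phi_{\mathsf P}\,d\tau+O(1/n)$. The same holds with $\zeta_n$ and $\mathsf G$ in place of $\xi_n^*$ and $\mathsf P$.

**Lemma 4.** Let $J$ be a set of at most three indices, divided into $k$ groups $\Gamma$ by its gaps longer than $8L$. For $j\in J$ let $y_j$ be standard normal, and let $\pi_j$ be a function with $\pi_j(y)\preceq(1+|y|)^C$ and $\mathbb E\pi_j(y_j)\preceq h^{3/2}$. Let every other coordinate $y_j$ have density $\phi$ or $g_j$, all coordinates being independent. Let $Y$ be a function of the coordinates outside $J$, with $|Y|\le1$. Put $\pi_\Gamma=\prod_{j\in\Gamma}\pi_j(y_j)$. Then
$$\mathbb E\Big[\mathbf 1_KY\prod_\Gamma\pi_\Gamma\Big]\preceq h^k.$$
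Suppose further that the law is $\mathsf G$, that $|J|\le2$, that $J$ is at distance at least $50L$ from the ends of $\mathcal T$, and that $Y=\exp(\mathrm i\tau\sum_{j\notin J}\sqrt{p_j}y_j)$. Then this expectation equals
$$e^{-\Lambda-\tau^2/2}\prod_\Gamma\big(-\mathbb E[\chi\pi_\Gamma]\big)+O(h^kn^{-c}).$$

**Lemma 5.** We have $\Phi_{\mathsf Q}-\Phi_{\mathsf G}\preceq\delta$ and
$$\frac1{\sqrt{2\pi}}\int_{-L}^L(\Phi_{\mathsf Q}-\Phi_{\mathsf G})\,d\tau=-\delta^2J_f\Lambda e^{-\Lambda}R(u)+O(\delta^2n^{-c}).$$

To compare $\mathsf P$ with $\mathsf Q$ we work in small boxes. Put $T=n^\alpha$ and $\varepsilon=\delta T$, where $\alpha>0$ is small and is chosen last. Let $z=y+\varepsilon U$, where the $U_j$ are independent of each other and of $y$, with density $\theta(x)$ proportional to $e^{-1/(1-x^2)}$ on $(-1,1)$. Under $\mathsf Q$, any $CL$ coordinates of $y$, or of $z$, have density $1+O(\varepsilon L^C)$ with respect to $\mathsf G$ on the cube $\|\cdot\|_\infty\le L$. So Lemma 2a) applies to them.

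A *window* is a set $I=[j,j']\cap\mathcal T$ with integers $j<j'\le j+10L$. Let $t^*$ maximize $|Z_z|$ on $I$, and put
$$Z^*(y)=\operatorname{sgn}(Z_z(t^*))\,Z_y(t^*),\qquad \mathcal E_I(z)=\max_{\|y-z\|_\infty\le\varepsilon}\big(M_I(y)-Z^*(y)\big).$$
A window with $|M_I(z)-u|\le2C_1\varepsilon$ is *regular* if $t^*$ is inner and $z$ is clean at $t^*$. Otherwise such a window is *irregular*.

**Lemma 6.** Under $\mathsf Q$ we have $\mathbb E\sum_{I\text{ irregular}}\mathcal E_I(z)=O(\varepsilon^3n^{-c})$, where $c$ does not depend on $\alpha$.

## 3. Proofs of the Main Results

**Proof of Lemma 1.** Both kernels satisfy $\sum_jW(t-j)=1$ and $\sum_j(j+\frac12)W(t-j)=t$. These identities and their derivatives give the linear independence in 3). Property (P) for $B_d$ is standard.

Let $\beta_l=\int_l^{l+1}B_d$. This is positive for $|l|\le d$ and zero otherwise, and $B_d=\sum_l\beta_lW_d(\cdot-l)$. A vector in (I) has the form $v_j=\mathcal F(W_d(\cdot-j))$, where $\mathcal F$ is a combination of the evaluations at $t$ and $t'$. Hence
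$$\sum_l\beta_lv_{j+l}=\mathcal F(B_d(\cdot-j))=0\qquad\text{for }|j|>d.$$
It follows that $|v_j|\le C\max(|v_{j+1}|,\dots,|v_{j+2d}|)$ for $j\ge1$, and symmetrically for $j\le-1$. Suppose that $|v_j|>1/2$ for some $j\neq0$, and take the outermost such index on that side. Then one of the next $2d$ entries has modulus in $[1/(2C),1/2]$. In every case, therefore,
$$\sup_j\operatorname{dist}(v_j,\mathbb Z)\ge c\min\big(1,\sup_{j\ne0}|v_j|\big).$$

Next, $\mathcal F$ annihilates $q(x)=(x-t)(x-t')$, and $\int_0^1q\ge1/48$ if $|t-t'|\le1/2$. Extend $q$ from $[0,1]$ as a combination of $2d+1$ B-splines. Then $\sum_jv_j\int_j^{j+1}q=0$, a finite sum with bounded coefficients. Thus $|v_0|\le C\sup_{j\ne0}|v_j|$, which proves (I).

Let $c_j$ be the value of $W_d^{(2d)}$ on $(j,j+1)$. The Fourier series of $(c_j)$ is $(-1)^d(2\sin(x/2))^{2d}/\sum_l\beta_le^{\mathrm ilx}$. Its denominator is positive [19], so it has constant sign. Its triple convolution at zero is therefore nonzero, that is, $\sum c_j^3\ne0$. So $\sum_jW_d(t-j)^3$ is a nonzero polynomial on $[0,1]$, and $\kappa>0$.

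In situation (ii), $E_j-W_1(\cdot-j)$ is a quadratic spline whose cell integrals vanish. On each cell it is a fixed linear function of its two end values. Its knot values satisfy $d_{l-1}+4d_l+d_{l+1}=0$, with $d_0=O(\varrho^j)$ and $d_N=O(\varrho^{N-j})$. Solving this recurrence gives the stated bound. Since $\sum_jE_j=1$, we also get $\sigma_N\ge c$. ∎

**The reductions (5).** Multiply $w_j$ by a smooth cut-off that equals $1$ for $|t-j|\le L/2$ and $0$ for $|t-j|\ge L$. Under (P) nothing changes. In general $\xi_n^*$ and $\zeta_n$ change by negligible amounts outside negligible events. The scaling identity (6) below shows that the density of $\zeta_n$ is $O(N)$ on $[1,\infty)$, so (1) is not affected.

Under $\mathsf G$ the values of $Z$ at points $2L$ apart are independent. At $u=u_0$ this gives $\mathsf G(K)\le\exp(-cL/u_0)$, which is negligible. Lemma 3 then gives $P(\zeta_n\le u_0)=O(1/n)$. A union bound over a grid gives $P(\zeta_n>u_1)=O(1/n)$. The main terms in (1) and (3) are $O(1/n)$ outside $[u_0,u_1]$. By monotonicity it suffices to treat this range.

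**Proof of Lemma 2.** a) We have $|Z_y'|\le C_1L$ and $\phi(u)\le L^2h$. A union bound over a grid of mesh $L^{-2}$ gives the first claim. The function $M_I$ is a seminorm of $k\le CL$ coordinates, so in $\mathbb R^k$
$$\frac{d}{dv}\mathsf G(M_I>v)=\frac d{dv}\int_{M_I>1}v^k\phi(vx)\,dx=\frac1v\,\mathbb E\big[k-|y|^2;\ M_I>v\big].\tag{6}$$
This is $\preceq h$ for $|v-u|\le1/L$.

b) We have $\langle a,a''\rangle=-|a'|^2\le-c$. Hence $\langle a(t),a''(t')\rangle\le-c$ for $|t-t'|\le r_0$, if $r_0$ is small. By 3), periodicity and compactness, $|\langle a(t),a(t')\rangle|\le1-c$ for $|t-t'|\ge r_0$. Within distance $29L$ of $t$,
$$Z_{y'}(t')=u\langle a(t),a(t')\rangle+O(c_0u+1),$$
and the same holds for the second derivatives in $t'$. It remains to take $c_0$ small.

c) We use Rice's formula with weights [21], which here is the area formula in $\mathbb R^N$:
$$\mathbb E\sum_{\text{crossings }t}F(t,y)=\sum_\pm\int\mathbb E\big[F(t,y)(\pm Z'(t))^+\,\big|\,Z(t)=\pm u\big]\,p_{Z(t)}(u)\,dt.\tag{7}$$
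The integral is over the inner points, and $p_{Z(t)}$ is the density of $Z(t)$. This gives $\mathbb E\chi_I\preceq h$ and $\mathbb E\chi-\Lambda\preceq h$. The residuals in the definition of cleanness are independent of $Z(t)$ and have variance at most one. So $y$ fails to be clean with conditional probability at most $CLe^{-c_0^2u^2/2}\le n^{-c}$. This proves the second claim.

Cut $[0,N]$ into blocks of about $\sqrt N$ cells. Delete from $\mathcal T$ the points that are not inner or that lie within $L$ of the end of a block. By a), this changes $\Phi_{\mathsf G}$ by $\preceq\sqrt h$. The new expectation factorizes over the blocks.

Let $B$ be what is left of a block. By b), clean crossings are more than $29L$ apart. Thus $|\mathbf 1_{K_B^c}-\chi_B|$ is at most the sum of the indicator of an exceedance at the left end of $B$, the number of crossings that are not clean, and the number of pairs of crossings more than $29L$ apart. By independence of distant cells, this sum has mean $O(\sqrt h\,n^{-c})$. The part of $\Sigma$ that belongs to the block has variance $p_B=O(\sqrt h)$. So the factor of the block is
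$$\exp(-\tau^2p_B/2-\mathbb E\chi_B)+O(\sqrt h\,n^{-c}).$$
Multiplying these factors finishes the proof. ∎

**Proof of Lemma 3.** The variables $\xi_n^*$ and $\zeta_n$ are distributed as $M$ given $\Sigma=0$, under $\mathsf P$ and $\mathsf G$ respectively. We remove the conditioning by Fourier inversion, as in [22]. Since $\mathsf P(\Sigma=0)=(2\pi n)^{-1/2}(1+O(1/n))$, this gives the stated formulas with integrals over $|\tau|\le\pi\sqrt n$ and over $\mathbb R$.

Select every $2L$-th coordinate and condition on all the others. By (5), $K$ becomes a product of intervals. For any event $A$ and any real random variable $X$,
$$|\mathbb E\mathbf 1_Ae^{\mathrm iX}|\le\sup_{\vartheta}\mathbb E\,\frac{1+\cos(X-\vartheta)}2=\frac{1+|\mathbb Ee^{\mathrm iX}|}2 .$$
Under both laws $|\mathbb Ee^{\mathrm i\tau\sqrt{p_j}y_j}|\le e^{-c\tau^2h}$ on the range of integration. Hence $|\Phi(\tau)|\le\exp(-c\min(\tau^2,N)/L)$. Under $\mathsf G$ each factor is also at most $C/(|\tau|\sqrt h)$, which handles $|\tau|>n$. So the range $|\tau|>L$ is negligible. ∎

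**Proof of Lemma 4.** Let $I_\Gamma$ be the part of $\mathcal T$ within $L$ of the convex hull of $\Gamma$. Let $K'$ be the constraint $|Z|\le u$ on the closure of the rest of $\mathcal T$; it does not involve the coordinates in $J$. Let $A_\Gamma$ be the event that $|Z|$ exceeds $u$ somewhere on $I_\Gamma$, but not at an endpoint shared with that closure. Then
$$\mathbf 1_K=\mathbf 1_{K'}\prod_\Gamma(1-\mathbf 1_{A_\Gamma}).$$
Integration over the coordinates in $\Gamma$ turns $(1-\mathbf 1_{A_\Gamma})\pi_\Gamma$ into $\mathbb E\pi_\Gamma-\mathbb E_\Gamma[\mathbf 1_{A_\Gamma}\pi_\Gamma]$. These factors are independent, and each has mean modulus $\preceq h$ by Lemma 2a). This proves the first claim.

For the second claim, remove from $K'$ the points within $3L$ of the hulls. If $A_\Gamma$ occurs together with an exceedance at a removed point next to $I_\Gamma$, then by Lemma 2b) there is a crossing that is not clean. This event has probability $O(hn^{-c})$ and is independent of the other groups. Also remove from $Y$ the coordinates within $2L$ of the hulls, which changes $Y$ by $\preceq\sqrt h$. The expectation now factorizes, and by Lemma 2c) the outer factor is $e^{-\Lambda-\tau^2/2}+O(n^{-c})$.

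Let $t_+$ be the right end of $I_\Gamma$. By Lemma 2b),
$$\mathbf 1_{A_\Gamma}=\chi_{I_\Gamma}-\mathbf 1\{|Z(t_+)|>u\},$$
unless some crossing is not clean or $|Z|>u$ at both ends. The mean error is $O(hn^{-c})$. Both $Z(t_+)$ and $\chi-\chi_{I_\Gamma}$ are independent of $\pi_\Gamma$. Hence $\mathbb E[\mathbf 1_{A_\Gamma}\pi_\Gamma]=\mathbb E[\chi\pi_\Gamma]+O(hn^{-c})$. ∎

**Proof of Lemma 5.** Expand the density of $\mathsf Q$ with respect to $\mathsf G$:
$$\prod_j(1+q_j)=1+\sum_jq_j+\sum_{j<k}q_jq_k+\sum_{j<k<l}q_jq_kq_l\prod_{r>l}(1+q_r).$$
Apply Lemma 4 to functions of the form $\pi_j=P_r(y)e^{\mathrm i\tau\sqrt{p_j}y}$, whose means are $\preceq h^{3/2}$. There are $\preceq N^k$ index sets with $k$ groups. So the terms of degree $r$ in $\delta$ contribute $\preceq\delta^r$, and the last sum contributes $\preceq\delta^3$. Since $K=-K$, the term of degree one is odd in $\tau$ and integrates to zero.

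The term of degree two is $\mathbb E[\mathbf 1_Ke^{\mathrm i\tau\Sigma}\Pi]$, where
$$\Pi=\sum_j\frac{P_2(y_j)}{np_j}+\sum_{j<k}\frac{P_1(y_j)P_1(y_k)}{n\sqrt{p_jp_k}}.$$
Index sets near the ends of $\mathcal T$ contribute $\preceq\delta^2h$. By symmetry, $\mathbb E[\chi P_1(y_j)]=0$. For $|j-k|>8L$ we also have $\mathbb E[\chi P_1(y_j)P_1(y_k)]=0$, because no cell depends on both coordinates. By Lemma 4, the term of degree two is therefore
$$-e^{-\Lambda-\tau^2/2}\,\mathbb E[\chi\Pi]+O(\delta^2n^{-c}).$$

For orthonormal $a,b$, the generating function of the Hermite polynomials gives
$$\mathbb E\Big[\prod_jH_{k_j}(y_j)\,\Big|\,\langle a,y\rangle=u,\ \langle b,y\rangle=v\Big]=\mathcal H\prod_j(a_ju+b_jv)^{k_j}.$$
Insert this in (7). Replace $w,w'$ by $a,a'$ and $p_j$ by $hf(th)$. The integrand becomes a periodic function of $t$ divided by $f(th)$, and we obtain $\mathbb E[\chi\Pi]-\delta^2J_f\Lambda R(u)\preceq\delta^2h$. ∎

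**Proof of Lemma 6.** Fix $I$ and work in the $k\le CL$ coordinates within $31L$ of it. We may take $z$ to be Gaussian. With $e_j$ the coordinate vectors, put
$$D_j^s(z)=M_I(z+se_j)+M_I(z-se_j)-2M_I(z),\qquad s=k\varepsilon .$$
The function $M_I-Z^*$ is convex and nonnegative, and it vanishes at $z$. The box around $z$ lies in the convex hull of the points $z\pm se_j$. Therefore $\mathcal E_I\le\sum_jD_j^s$.

Let $\mathcal U$ be the set of $z$ with $\|z\|_\infty\le L$ for which $I$ is irregular. Let $\mathcal U_1$ and $\mathcal U_2$ be its neighbourhoods of radii $L^{-2}$ and $2L^{-2}$ in the maximum norm. Consider the dilates $\vartheta\mathcal U$, where $\vartheta=1+l\varepsilon\le1+L^{-3}$ and $l=0,1,\dots$ They lie in $\mathcal U_1$. They are disjoint, because $M_I$ is homogeneous and $u\to\infty$. Each dilation changes the Gaussian measure by a bounded factor. Homogeneity and convexity give $D_j^s(z)\le D_j^{2s}(\vartheta z)$. Hence
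$$\mathbb E[D_j^s;\,\mathcal U]\preceq\varepsilon\,\mathbb E[D_j^{2s};\,\mathcal U_1].$$

On a line parallel to $e_j$, the slope of $M_I$ is increasing and bounded by $C_1$ in modulus. So $\int D_j^{2s}\,dz_j\le8C_1s^2$. On the same line, the supremum of the Gaussian density over $\mathcal U_1$ is at most $CL^2$ times its integral over $\mathcal U_2$. Thus
$$\mathbb E[\mathcal E_I;\,\mathcal U]\preceq\varepsilon^3\,\mathsf G(\mathcal U_2).$$

By Lemma 2a), $\mathsf G(\mathcal U_2)\preceq h$. This is enough for the $\preceq1$ windows that contain points which are not inner. For any other window and $z\in\mathcal U_2$, some point $t$ of a grid of mesh $L^{-2}$ has $|Z_z(t)|\ge u-C/L$ and a residual larger than $c_0u/2$. By independence, $\mathsf G(\mathcal U_2)=O(hn^{-c})$. There are $\preceq N$ windows, and the lemma follows. ∎

**Decomposition into boxes.** By Lemmas 3 and 5, both theorems reduce to the study of $\Phi_{\mathsf P}-\Phi_{\mathsf Q}$. For $\|z\|_\infty\le L$ let $\mathsf P_z$ and $\mathsf Q_z$ be the conditional laws of $y$ given $z$. They are product measures on the box $\|y-z\|_\infty\le\varepsilon$.

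In the variable $x=(y_j-z_j)/\varepsilon$, a factor of $\mathsf Q_z$ has density $\theta(x)$ times an analytic function that is uniformly bounded on the complex disc $|x|\le2$. Since $\theta$ belongs to the Gevrey class of order two,
$$\Big|\int e^{2\pi\mathrm iv\nu_j}\,d\mathsf Q_z\Big|\le C\exp(-c|Tv|^{1/2}).\tag{8}$$
By Poisson summation, up to negligible errors, $z$ has the same law under $\mathsf P$ and under $\mathsf Q$, and
$$\int e^{2\pi\mathrm iv\nu_j}\,d\mathsf P_z=\sum_{m\in\mathbb Z}\int e^{2\pi\mathrm i(v+m)\nu_j}\,d\mathsf Q_z.\tag{9}$$
In particular, the two characteristic functions agree up to a negligible error when $|v|\le2/3$. This covers the factors of $e^{\mathrm i\tau\Sigma}$. Up to a negligible error,
$$\Phi_{\mathsf P}-\Phi_{\mathsf Q}=\mathbb E\int_Ke^{\mathrm i\tau\Sigma}\,d(\mathsf P_z-\mathsf Q_z).\tag{10}$$
For each $t$ some $|w_j(t)|$ is at least $c$. So $Z_y(t)$ has density $O(1/\varepsilon)$ under $\mathsf Q_z$.

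Call $z$ *critical* if $|M(z)-u|\le2C_1\varepsilon$. Any other box lies inside $K$ or outside $K$, and its contribution to (10) is negligible. For critical $z$, call $t\in\mathcal T$ *active* if $|Z_z(t)|\ge u-2C_1\varepsilon$. By Lemma 2a) and independence, for $k=1,2,3$,
$$P(z\text{ is critical and has }k\text{ active points more than }3L\text{ apart})\preceq\varepsilon^k.\tag{11}$$
Split the active set at its gaps longer than $3L$. Outside the event (11) with $k=3$, there are at most two parts, each of diameter at most $9L$. Enclose each part in a window, leaving a margin between one and two on each side within $\mathcal T$. These windows depend on disjoint sets of coordinates, and on the box $K$ is the intersection of the corresponding sets $K_I$.

**Proof of Theorem 1.** Let $t,t'\in[L,N-L]$ lie in one cell, with $|t-t'|=n^{-5}$. We first show that the laws of $(Z_y(t),Z_y(t'))$ under $\mathsf P_z$ and $\mathsf Q_z$ agree on all rectangles up to a negligible error.

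Fix $A$ and let $|s|,|s'|\le n^A$. Write $sw_j(t)+s'w_j(t')=2\pi v_j\sqrt{np_j}$. Up to a negligible error, $v$ lies in the span of $\mathbf W(t)$ and $\mathbf W(t')$. If $\|v\|_\infty\le1/2$, the two characteristic functions at $(s,s')$ agree up to a negligible error. Otherwise (I) gives a $v_j$ at distance at least $c$ from $\mathbb Z$, and both characteristic functions are negligible by (8) and (9). Now bound the indicator of a rectangle above and below by functions that are smooth at the scale $n^{-A/2}$. Fourier inversion and the bound $O(1/\varepsilon)$ on the marginal densities prove the claim, since $A$ is arbitrary.

Next we estimate $\mathsf P_z(K_I)-\mathsf Q_z(K_I)$ for each kind of window.

*Regular windows.* Suppose that $Z_z(t^*)>0$; the other sign is symmetric. By Lemma 2b), only the interval $|t-t^*|\le r_0$ matters. On it every $Z_y$ from the box is concave, and it is below $u-1$ near the ends. Let $t_l$ be the points of $n^{-5}\mathbb Z$ in this interval, and let $M'=\max_lZ_y(t_l)$. Then
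$$\{M'\le u-n^{-4}\}\subset K_I\subset\{M'\le u\}.$$
For $u'=u$ and for $u'=u-n^{-4}$, concavity makes $\{M'>u'\}$ the disjoint union of the events $\{Z_y(t_{l-1})\le u'<Z_y(t_l)\}$. Its two probabilities therefore agree up to a negligible error. If $r_0$ is small, one weight $w_j$ has modulus at least $c$ on the whole interval. Then $M'$ is monotone in $y_j$ with slope at least $c$ in modulus, and it has density $O(1/\varepsilon)$ under $\mathsf Q_z$. Hence the difference is $O(n^{-3})$.

*Irregular windows in $[L,N-L]$.* On the box we have $\{Z^*\le u-\mathcal E_I\}\subset K_I\subset\{Z^*\le u\}$. By the claim above, the difference is $O(\mathcal E_I/\varepsilon)$ plus a negligible term. By Lemma 6, the sum of these differences has mean $O(\varepsilon^2n^{-c})$.

*Other windows.* These occur only in situation (ii), and with probability $\preceq\varepsilon h$. Pass from $\mathsf P_z$ to $\mathsf Q_z$ one coordinate at a time. The sections of $K_I$ are intervals, so each step costs $O(1/T)$. The total contribution is $\preceq\varepsilon h/T=\sqrt{h/n}$.

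The part of $e^{\mathrm i\tau\Sigma}$ that belongs to a window varies by $\preceq\varepsilon\sqrt h$ on the box. By (10) and (11),
$$\Phi_{\mathsf P}-\Phi_{\mathsf Q}\preceq\varepsilon^2n^{-c}+\varepsilon^2\sqrt h+\varepsilon^3,$$
with the extra term $\sqrt{h/n}$ in situation (ii). For small $\alpha$ the right side is $O(\delta^2n^{-c})$, with a new $c$. This proves (1) and its version for (ii). Formula (2) follows because $\sup_uu^6\Lambda e^{-\Lambda}\sim(2\log N)^3/e$. ∎

**Proof of Theorem 2.** Put $\omega=\delta^{3/2}T^{-1/2}$. Errors that are $\preceq\omega$ are absorbed by the remainder in (3).

*Step 1: linearization.* Now let $t^*$ and $Z^*$ refer to the maximum of $|Z_z|$ over all of $\mathcal T$. The point $t^*$ is almost surely unique, because the convex function $M$ is differentiable almost everywhere and the vectors $\pm w(t)$ are distinct. Put
$$\psi(r)=\int_{1+2(r-u)/\omega}^\infty\theta(x)\,dx,\qquad\tilde\psi(r)=\psi(r-\omega)-\psi(r+\omega).$$
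Thus $\psi=1$ below $u-\omega$, $\psi=0$ above $u$, and $\tilde\psi=1$ in between.

If $z$ is not critical, then $\mathbf 1_K=\psi(Z^*)$ on the box. If $z$ is critical and has a single window $I$, with $\mathcal E_I\le\omega$, then
$$|\mathbf 1_K-\psi(Z^*)|\le\tilde\psi(Z^*).\tag{12}$$
In a regular window $Z_y'(t^*)=O(\varepsilon)$, so Lemma 2b) gives $\mathcal E_I\le C\varepsilon^2\le\omega$. By (11), Lemma 6 and Markov's inequality, (12) fails with probability
$$\preceq\varepsilon^2+\varepsilon^3n^{-c}/\omega\preceq\omega,$$
provided that $\alpha$ is small. The critical $z$ for which $t^*$ is not inner have probability $\preceq\varepsilon h\le\omega$. This is where we use $N\ge n^{1/5+\gamma}$.

*Step 2: Poisson summation.* Fix an inner cell, and let $J$ be the set of indices whose weights do not vanish on it. The size of $J$ is bounded. By Poisson summation in these coordinates, the contribution of the cell to $\mathbb E\int\psi(Z^*)e^{\mathrm i\tau\Sigma}\,d(\mathsf P_z-\mathsf Q_z)$ is, up to a negligible error, the sum over $m\in\mathbb Z^J\setminus\{0\}$ of
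$$A_m=\mathbb E\Big[\mathbf 1\{t^*\text{ is in the cell}\}\int\psi(Z^*)\,e^{\mathrm i\tau\Sigma+2\pi\mathrm i\langle m,\nu\rangle}\,d\mathsf Q_z\Big].$$

Condition on the coordinates of $y$ and $z$ outside $J$, and put $\lambda_j=2\pi m_j\sqrt{np_j}$. Let $\mathcal P_{t,r}$ be the affine space $\{z_J:Z_z(t)=r,\ Z_z'(t)=0\}$. By the area formula, the part of $A_m$ that comes from positive maxima is the mean of
$$e^{2\pi\mathrm in\langle m,p\rangle}\iint\!\int_{\mathcal P_{t,r}}\frac{-Z_z''(t)}{|w(t)\wedge w'(t)|}\,\mathbf 1\{M(z)\le r\}\,e^{\mathrm i\langle\lambda,z\rangle}\,\Theta(z)\,dz\,dr\,dt.\tag{13}$$
Here, with $y_J=z_J+\varepsilon x$,
$$\Theta(z)=\int\psi\big(r+\varepsilon\langle w(t),x\rangle\big)\,e^{\mathrm i\varepsilon\langle\lambda,x\rangle+\mathrm i\tau\Sigma(y)}\prod_{j\in J}\theta(x_j)g_j(y_j)\,dx .$$
Negative extrema are symmetric.

The Fourier transform of the first factor in $\Theta$ is carried by the line $\mathbb Rw(t)$. That factor is smooth at the scale $\omega/\varepsilon$, and it is constant on the box if $|r-u|>2C_1\varepsilon$. By the decay in (8), we may therefore restrict to
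$$|r-u|\le2C_1\varepsilon,\qquad\operatorname{dist}(m,\mathbb R\mathbf W(t))\le L^2/T,\qquad|m|\le L^2\delta/\omega,\tag{14}$$
with a negligible total error.

Since $\psi$ has bounded variation, one integration by parts in $x$ shows that $\Theta$ and its gradient along $\mathcal P_{t,r}$ are $\preceq\phi(z_J)/(T|m|)$. The set $\{M(z)\le r\}$ is convex, so it meets every line of $\mathcal P_{t,r}$ in an interval. Also $Z_z''(t)$ is linear in $z$. We may thus integrate by parts once along the projection of $\lambda$ on the direction space of $\mathcal P_{t,r}$. Let $m^\perp(t)$ be the component of $m$ orthogonal to $\mathbf W(t)$ and $\mathbf W'(t)$. The projection has length comparable to $|m^\perp(t)|/\delta$. Using $\phi(u)\preceq h$, we get
$$A_m\preceq\frac{h\delta}{|m|}\int\min\Big(1,\frac\delta{|m^\perp(t)|}\Big)\,dt,\tag{15}$$
where the integral is over the $t$ allowed by (14).

*Step 3: arithmetic.* Translate the cell to $[0,1]$, and continue $\mathbf W(t)$ beyond it as a polynomial. By (P) there are rational linear forms $\mu_0,\dots,\mu_k$ with $\mu_l(\mathbf W(t))=t^l$. Away from $\mu_0=0$, the cone $\{s\mathbf W(t)\}$ is the common zero set of finitely many quadratic forms with integer coefficients. Indeed, take integer multiples of $\mu_0\mu_{l+1}-\mu_1\mu_l$ and of the products of $\mu_0$ with a basis of the rational linear forms that vanish on the cone.

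Under (14) we have $|\mu_0(m)|\asymp|m|$ and $\mu_1(m)/\mu_0(m)-t\preceq1/(T|m|)$. So the admissible $t$ lie in an interval of length $\preceq1/(T|m|)$.

Suppose first that $m$ is not on the cone. Then $|q(m)|\ge1$ for one of the quadratic forms $q$. Write $m=s\mathbf W+s'\mathbf W'+m^\perp$, where $s'$ and $m^\perp$ are $o(1)$ by (14). We have $q(\mathbf W,\mathbf W)=q(\mathbf W,\mathbf W')=0$ for the associated bilinear form. Hence $1\le C|m||m^\perp|+o(1)$, and (15) gives
$$A_m\preceq \frac{h\delta^2}{T|m|}.$$
The admissible $m$ lie within distance one of a two-dimensional cone, so $O(Q^2)$ of them have $|m|\le Q$. Summing up to the last bound in (14) gives a total $\preceq h\delta^3/(T\omega)=h\omega$.

Suppose now that $m=s\mathbf W(t_m)$. Then $t_m$ is rational, with denominator $l$, say. Since $\mu_k(m)=\mu_0(m)t_m^k$, the number $l^k$ divides a fixed integer multiple of $\mu_0(m)$. As $|t-t_m|=o(1/|m|)$, this forces $t_m\in[0,1]$. As $k\ge2$, it also gives
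$$\#\{m\text{ on the cone}:\ t_m\in[0,1],\ |m|\le Q\}\le C\sum_{l\le CQ}l\cdot Q/l^2=O(Q\log2Q).\tag{16}$$
The form $\mu_2-2t\mu_1+t^2\mu_0$ vanishes at $\mathbf W(t)$ and $\mathbf W'(t)$. Applying it to $m$ gives $|m^\perp(t)|\ge c|m|(t-t_m)^2$. By (15), $A_m\preceq h(\delta/|m|)^{3/2}$.

By (16), the vectors on the cone with $|m|>T$ contribute $\preceq h\omega$. For those with $|m|\le T$, the range $|t-t_m|>T\sqrt\delta$ contributes $\preceq h\omega$ in total.

All these estimates also hold for $\tilde\psi$, with $\tau=0$. For this function the factor $1/(T|m|)$ in the bound for $\Theta$ may be replaced by $\omega/\varepsilon$. So each remaining vector contributes $\preceq h\omega\sqrt\delta$. The term $m=0$, summed over the cells, is $\preceq\omega$ by (11). Thus the right side of (12) has mean $\preceq\omega$ under both $\mathsf P$ and $\mathsf Q$.

*Step 4: the main terms.* Return to the original variable $t$. Let $m$ be a positive multiple of $\mathbf W(t_m)$ with $|m|\le T$, and put $s=s_m$. Then $\langle\lambda,y\rangle=sZ_y(t_m)$ exactly. We must evaluate (13) over $|t-t_m|\le T\sqrt\delta$ and $|r-u|\le2C_1\varepsilon$, using both adjacent cells if $t_m$ is a knot.

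This domain has total weight $\preceq h\delta^{3/2}T^2$, and there are $\preceq NT$ such vectors in all. So for small $\alpha$ we may make relative errors of mean size $T^Cn^{-c}$, with $c$ independent of $\alpha$. Put $X=-Z_z''(t)/|a'(t)|^2$ and $v=|a'(t_m)|(t-t_m)$. We make three replacements of this accuracy.

- By Taylor's formula at $t$, where $Z_z'(t)=0$, the phase $sZ_y(t_m)$ becomes $sZ_y(t)-sXv^2/2$.
- The coordinates near $t$ become Gaussian. The weight in (13) becomes $\phi(u)\phi(0)X^+\,dv\,dr$. Given $Z_z(t)=r$ and $Z_z'(t)=0$, the variable $X$ becomes $u$ plus a centred normal variable of bounded variance. We freeze this variance on each side of $t_m$.
- The vector $z$ is clean at $t$ with conditional probability $1-O(n^{-c})$. By Lemma 2b), the condition $M(z)\le r$ then concerns only points farther than $29L$ from $t$. By Lemma 2a), it may be replaced there by $|Z_y|\le u$. This event is independent of the coordinates in $J$. Together with $e^{\mathrm i\tau\Sigma}$ it gives the factor $e^{-\Lambda-\tau^2/2}$, by Lemmas 2c) and 5.

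The integral of $\psi(Z_y(t))e^{\mathrm isZ_y(t)}$ over $r$ and $x$ is $e^{\mathrm isu}/(\mathrm is)+O(\omega)$. Indeed, the term from the lower limit of $r$ is negligible after integration in $x$, since $s\varepsilon\ge cT$. On each side of $t_m$ we have a Fresnel integral:
$$\int_0^{v_0}Xe^{-\mathrm isXv^2/2}\,dv=\sqrt{\frac{\pi X}{2s}}\,e^{-\mathrm i\pi/4}+O\Big(\frac1{sv_0}\Big),\qquad X>0,\quad v_0\asymp T\sqrt\delta .$$
Finally, $\mathbb E\sqrt{X^+}=\sqrt u\,(1+O(u^{-2}))$. Up to errors whose sum is $\preceq\omega$, positive maxima therefore contribute
$$e^{2\pi\mathrm in\langle m,p\rangle}\,e^{-\Lambda-\tau^2/2}\,\phi(u)\sqrt u\;s^{-3/2}\big(e^{\mathrm i(su-3\pi/4)}+O(u^{-2})\big).$$
Negative extrema give the same expression with the last factor conjugated. The vector $-m$ gives the complex conjugate of their sum.

By (16), the sum of $|m|^{-3/2}$ over one cell converges, and its tail beyond $T$ is $\preceq T^{-1/2}$. We may therefore extend the summation to all of $\mathcal M$. Integration over $\tau$, together with Lemmas 3 and 5, proves (3). The upper bound follows from $\sup_u\sqrt u\,\Lambda e^{-\Lambda}\sim(2\log N)^{1/4}/e$.

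*Step 5: the uniform density.* If $f\equiv1$ and $N$ divides $n$, then $n\langle m,p\rangle$ is an integer. Up to an admissible error, the main term of (3) is
$$\frac{\sqrt u\,\Lambda e^{-\Lambda}}{2\pi\ell\,(nh)^{3/4}}\;V(u\sqrt{nh}).$$
The series $V$ is not empty, because $\mathbf W(t)$ is rational for rational $t$. Terms with the same frequency are equal, so they cannot cancel. Hence $V$ is a nonzero uniformly almost periodic function. When $u$ runs over the range $|\Lambda-1|\le1/\log n$, the argument $u\sqrt{nh}$ covers an interval whose length tends to infinity. The supremum of $|V|$ over this interval tends to $\sup|V|$, which proves (4). ∎

**Proof of the Corollary.** We may again assume (5). The kernel $W_1$ reproduces linear functions, and $\sum_jE_j=1$. By Lemma 1, the normalized bias is $O(\sqrt{nh^5})=O(h)$ for $L\le t\le N-L$. Elsewhere it is $O(\sqrt{nh^3})=o(1/L)$.

The multinomial law of $CL$ counts has bounded density with respect to their Poisson law, by Stirling's formula. By Lemma 2a) applied to $z$, the centred process exceeds $u-1/L$ in modulus within $L$ of the ends with probability $\preceq h$. So, up to an error $\preceq h$, the probability $P(\xi_n\le u)$ lies between $P(\xi_n^*\le u-Ch)$ and $P(\xi_n^*\le u+Ch)$.

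Next put $\tilde q_j=\exp(\mathrm i\tau\sqrt{p_j}y_j+\tau^2p_j/2)-1$, which has mean zero under $\mathsf G$. Then
$$\Phi_{\mathsf G}(\tau)=e^{-\tau^2/2}\,\mathbb E\,\mathbf 1_K\Big[1+\sum_j\tilde q_j+\sum_{j<k}\tilde q_j\tilde q_k\prod_{l>k}(1+\tilde q_l)\Big].$$
In the single sum, the part that is linear in $y$ contributes zero by symmetry. By Lemma 4, the rest of that sum and the double sum contribute $\preceq h$; for the double sum take $Y=e^{-\tau^2/2}\prod_{l>k}(1+\tilde q_l)$. Lemma 3 now gives $P(\zeta_n\le u)-\mathsf G(K)\preceq h$.

Finally, $M(G)-\max|\eta_n|\preceq h$ outside a negligible event. By Lemma 2a), a change of $u$ by $\preceq h$ changes $\mathsf G(K)$ by $\preceq h$. The Corollary follows from Theorem 1, since $\sqrt{h/n}\le h$. ∎

## 4. References

[1] N. V. Smirnov, "On the Construction of Confidence Regions for the Density of Distribution of Random Variables," *Doklady Akademii Nauk SSSR*, Vol. 74, 1950, pp. 189-191.

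[2] P. J. Bickel and M. Rosenblatt, "On Some Global Measures of the Deviations of Density Function Estimates," *The Annals of Statistics*, Vol. 1, 1973, pp. 1071-1095.

[3] K. S. Lii and M. Rosenblatt, "Asymptotic Behavior of a Spline Estimate of a Density Function," *Computers & Mathematics with Applications*, Vol. 1, 1975, pp. 223-235.

[4] M. S. Muminov and Sh. A. Khashimov, "On Limit Distribution of the Maximal Deviation of Spline Density Estimators," FAN, Tashkent, 1986.

[5] E. Giné and R. Nickl, "Confidence Bands in Density Estimation," *The Annals of Statistics*, Vol. 38, 2010, pp. 1122-1170.

[6] P. Hall, "On Convergence Rates of Suprema," *Probability Theory and Related Fields*, Vol. 89, 1991, pp. 447-455.

[7] V. D. Konakov and V. I. Piterbarg, "On the Convergence Rate of Maximal Deviation Distribution for Kernel Regression Estimates," *Journal of Multivariate Analysis*, Vol. 15, 1984, pp. 279-294.

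[8] V. Konakov, V. Panov and V. Piterbarg, "Extremes of Gaussian Non-Stationary Processes and Maximal Deviation of Projection Density Estimates," arXiv:2005.11249.

[9] M. S. Muminov and Kh. Soatov, "A Note on Spline Estimator of Unknown Probability Density Function," *Open Journal of Statistics*, Vol. 1, 2011, pp. 157-160.

[10] J. Komlós, P. Major and G. Tusnády, "An Approximation of Partial Sums of Independent RV's and the Sample DF. I," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, Vol. 32, 1975, pp. 111-131.

[11] V. Chernozhukov, D. Chetverikov and K. Kato, "Anti-Concentration and Honest, Adaptive Confidence Bands," *The Annals of Statistics*, Vol. 42, 2014, pp. 1787-1818.

[12] P. Hall, "On Edgeworth Expansion and Bootstrap Confidence Bands in Nonparametric Curve Estimation," *Journal of the Royal Statistical Society B*, Vol. 55, 1993, pp. 291-304.

[13] Y. Koike, "High-Dimensional Bootstrap and Asymptotic Expansion," arXiv:2404.05006.

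[14] M. Jirak and D. Peer, "Edgeworth Expansions for High-Dimensional Maxima: Higher-Order Inference from Pooled Moments," arXiv:2612.50355.

[15] G. Decrouez and P. Hall, "Normal Approximation and Smoothness for Sums of Means of Lattice-Valued Random Variables," arXiv:1309.7752.

[16] S. G. Bobkov, "Central Limit Theorem and Diophantine Approximations," arXiv:1706.09643.

[17] C.-G. Esseen, "Fourier Analysis of Distribution Functions," *Acta Mathematica*, Vol. 77, 1945, pp. 1-125.

[18] G. H. Hardy, "On the Expression of a Number as the Sum of Two Squares," *Quarterly Journal of Pure and Applied Mathematics*, Vol. 46, 1915, pp. 263-283.

[19] I. J. Schoenberg, "Cardinal Spline Interpolation," SIAM, Philadelphia, 1973.

[20] V. V. Petrov, "Sums of Independent Random Variables," Springer, Berlin, 1975.

[21] J.-M. Azaïs and M. Wschebor, "Level Sets and Extrema of Random Processes and Fields," Wiley, Hoboken, 2009.

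[22] L. Holst, "Two Conditional Limit Theorems with Applications," *The Annals of Statistics*, Vol. 7, 1979, pp. 551-557.
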